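# A Short Proof of Strong Convergence for a Hybrid Method for Finite Families of Fixed Point and Variational Inequality Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Husain and Singh for finitely many nonexpansive and inverse strongly monotone mappings with a common solution. One penalty inequality turns the basic distance estimate into a linear recursion. The proof needs no preliminary bound on the iterates, no asymptotic regularity, and no case analysis of the error sequence. We make explicit three requirements that the original argument uses tacitly: every mapping is used regularly, the relaxation weights do not approach one too quickly, and the viscosity operator is strongly monotone. Examples show that none of these can be omitted. The original bounded variation conditions are not needed.

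## 1. Introduction

In what follows, $H$ is a real Hilbert space, $W\subseteq H$ is nonempty, closed and convex, and $P_W$ is the metric projection onto $W$. We write $\operatorname{Fix}S$ for the fixed point set of a mapping $S$. For $F:W\to H$, the set $\operatorname{VI}(F,W)$ consists of the points $t\in W$ with
$$\langle Ft,q-t\rangle\ge0,\qquad\forall q\in W.\tag{1}$$

Strongly convergent methods for nonexpansive mappings go back to Halpern [2]. They include Moudafi's viscosity method [3] and Yamada's hybrid steepest descent method [4]. For a nonexpansive $S$, a contraction $g$ and a strongly positive operator $G$, Marino and Xu [5] studied
$$s_{p+1}=a_p\zeta g(s_p)+(I-a_pG)Ss_p.\tag{2}$$
Takahashi and Toyoda [6] approximated a point of $\operatorname{Fix}S\cap\operatorname{VI}(F,W)$ weakly, for inverse strongly monotone $F$, by
$$s_{p+1}=c_ps_p+(1-c_p)SP_W(s_p-\theta_pFs_p).\tag{3}$$

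Husain and Singh [1] combined these ideas for nonexpansive mappings $S_1,\dots,S_M$ and inverse strongly monotone mappings $F_1,\dots,F_M$:
$$\begin{aligned}
t_{p,0}&=s_p,\qquad t_{p,l}=b_{p,l}S_ls_p+(1-b_{p,l})t_{p,l-1}\quad(1\le l\le M),\\
s_{p+1}&=a_p\zeta g(s_p)+c_ps_p+[(1-c_p)I-a_pG]P_W(t_{p,l}-\theta_lF_lt_{p,l}).
\end{aligned}\tag{4}$$
They assume that $a_p\to0$, that $\sum a_p=\infty$, that $b_{p,l}$ stays away from $0$ and $1$, and that all the parameter sequences have bounded variation. Their theorem asserts that, if
$$\mathcal F=\bigcap_{l=1}^M\big(\operatorname{Fix}S_l\cap\operatorname{VI}(F_l,W)\big)\ne\emptyset,\tag{5}$$
then $s_p$ converges strongly to the point $t$ determined by
$$t=P_{\mathcal F}(\zeta g+I-G)t.\tag{6}$$

This statement needs some care. The index $l$ in the last line of (4) is unspecified, and the proof in [1] uses that line for every $l$. The passage from (49) to (50) in [1] treats $1-c_p$ as bounded away from zero. The bound (33) in [1] needs $\zeta\tau<\bar\zeta$, where $\tau$ and $\bar\zeta$ are the coefficients of $g$ and $G$. Section 4 shows that the conclusion can fail if any of these points is ignored. The iterates must also lie in $W$ for (4) to make sense. Theorem 5 below contains the theorem of [1] with these requirements made explicit (Corollary 6). It also identifies the limit when $l$ is held fixed.

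The proof in [1] establishes in turn boundedness, asymptotic regularity, the vanishing of several residuals, and the location of weak cluster points. It then applies Xu's lemma on real sequences [7]. The shortest earlier approach we know for schemes of this type is that of Maingé [8], Saejung and Yotkaew [9], and Aoyama and Kohsaka [10]. It dispenses with bounded variation. It still has to bound the iterates, examine weak cluster points along selected subsequences, and handle the possible oscillation of the error by a case distinction or a separate lemma. Recent versions appear in [11, Theorem 4.3] and [12, Lemma 3.1]. Almost cyclic choices of mappings are treated in [13, Theorem 2.17] and [14, Section 6.2] under additional regularity assumptions.

The present proof omits all three of those steps. Lemma 3 extends the limiting variational inequality from the solution set to all of $W$, at the price of an arbitrarily small constant and a multiple of a squared residual. In the iteration this price is multiplied by $a_p$, so the ordinary decrease of the distance eventually absorbs it. What remains is the linear inequality (22).

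Several ingredients are borrowed. An $\varepsilon$–$\delta$ relative of Lemma 3, on bounded sets, is used in proof mining [15, 16], and our proof of the lemma follows the usual contradiction argument for Ehrling's inequality. The weighted sum (21) is a standard device for iterations with delays; see, for example, [17]. The closing product estimate is the simplest case of Xu's lemma. Our contribution is the way these ingredients are combined to shorten the convergence proof.

## 2. Preliminaries

For $z,v\in H$ and $w\in W$, the projection is characterized by
$$w=P_W(z-v)\iff\langle z-v-w,q-w\rangle\le0,\quad\forall q\in W.\tag{7}$$
It is nonexpansive. Expanding $\|z-q\|^2$ and using (7), we obtain, for $w=P_W(z-v)$ and $q\in W$,
$$\|w-q\|^2\le\|z-q\|^2-\|w-z\|^2-2\langle v,w-q\rangle.\tag{8}$$
For weights $\beta_i\ge0$ with sum $1$, we have the identity
$$\Big\|\sum_i\beta_ix_i\Big\|^2=\sum_i\beta_i\|x_i\|^2-\sum_{i<j}\beta_i\beta_j\|x_i-x_j\|^2.\tag{9}$$
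Beyond these facts, we use only Banach's contraction principle and the weak sequential compactness of bounded closed convex sets.

**Definition 1.** Let $\mu,\varepsilon>0$. A mapping $A:W\to H$ is called

1. *$\Lambda$-Lipschitz* if $\|Ax-Ay\|\le\Lambda\|x-y\|$;
2. *$\mu$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2$;
3. *$\varepsilon$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\varepsilon\|Ax-Ay\|^2$,

in each case for all $x,y\in W$. A $\Lambda$-Lipschitz mapping is *nonexpansive* if $\Lambda=1$ and a *$\Lambda$-contraction* if $\Lambda<1$.

**Remark 2.** We recall three standard facts, with their proofs.

(a) Let $F$ be $\varepsilon$-inverse strongly monotone and $0<\theta<2\varepsilon$. Then
$$\|(I-\theta F)x-(I-\theta F)y\|^2\le\|x-y\|^2-\theta(2\varepsilon-\theta)\|Fx-Fy\|^2.$$
Hence $P_W(I-\theta F)$ is nonexpansive. By (7), its fixed point set is $\operatorname{VI}(F,W)$.

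(b) The fixed point set of a nonexpansive $T:W\to W$ is closed and convex. Closedness is clear. If $q,q'$ are fixed points and $x=\lambda q+(1-\lambda)q'$ with $0\le\lambda\le1$, then (9) gives
$$\|Tx-x\|^2\le\lambda\|x-q\|^2+(1-\lambda)\|x-q'\|^2-\lambda(1-\lambda)\|q-q'\|^2=0.$$

(c) Let $B$ be $\mu$-strongly monotone and $\Lambda$-Lipschitz, with $\Lambda\ge\mu$, on a nonempty closed convex set $Z$. Then $P_Z(I-\mu\Lambda^{-2}B)$ is a contraction with constant $(1-\mu^2/\Lambda^2)^{1/2}$. By (7), $\operatorname{VI}(B,Z)$ is therefore a single point.

The following lemma does not involve any iteration.

**Lemma 3 (penalty inequality).** *Let $\mathcal T$ be a nonempty finite family of nonexpansive self-mappings of $W$ whose common fixed point set $Z$ is nonempty. Put $R(x)=\max_{T\in\mathcal T}\|x-Tx\|$. Let $B:W\to H$ be $\mu$-strongly monotone and let $t\in\operatorname{VI}(B,Z)$. For every $\eta>0$ there is $K>0$ such that, for all $x\in W$ and $u\in H$,*
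$$2\langle u,x-t\rangle\ge\mu\big(\|x-t\|^2-\eta\big)-K\big(R(x)^2+\|u-Bx\|^2\big).\tag{10}$$

*Proof.* We claim that, for some $K$,
$$-2\langle Bt,x-t\rangle\le\frac\mu2\|x-t\|^2+\mu\eta+KR(x)^2,\qquad\forall x\in W.\tag{11}$$
Otherwise, for each $n$, some $x_n\in W$ violates (11) with $K=n$. The left side is at most $2\|Bt\|\|x_n-t\|$, so $\{x_n\}$ is bounded and $R(x_n)\to0$. Passing to a subsequence, let $x_n\rightharpoonup q\in W$.

For $T\in\mathcal T$ we have $\|x_n-Tq\|\le R(x_n)+\|x_n-q\|$. Squaring gives
$$\|q-Tq\|^2+2\langle x_n-q,q-Tq\rangle\le R(x_n)\big(R(x_n)+2\|x_n-q\|\big).$$
In the limit, $Tq=q$. Thus $q\in Z$. But the violation of (11) gives $-2\langle Bt,q-t\rangle\ge\mu\eta>0$, contrary to $t\in\operatorname{VI}(B,Z)$. This proves (11).

Now enlarge $K$ so that $K\ge2/\mu$. Then (10) follows from (11) and the inequalities
$$2\langle Bx-Bt,x-t\rangle\ge2\mu\|x-t\|^2,\qquad
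2\langle u-Bx,x-t\rangle\ge-\frac\mu2\|x-t\|^2-\frac2\mu\|u-Bx\|^2.\qquad\square$$

## 3. Main Results

**Algorithm 4.** For $1\le l\le M$, let $S_l:W\to W$ be nonexpansive, let $F_l:W\to H$ be $\varepsilon_l$-inverse strongly monotone, and put $Q_l=P_W(I-\theta_lF_l)$ with $0<\theta_l<2\varepsilon_l$. Let $g:W\to W$ be a $\tau$-contraction and let $\zeta>0$. Let $G$ be a bounded linear operator on $H$ with $\langle Gx,x\rangle\ge\bar\zeta\|x\|^2$ for all $x$, where $\bar\zeta>0$.

Choose $a_p,b_{p,l},c_p\in(0,1)$, indices $l_p\in\{1,\dots,M\}$, and $s_1\in W$. For $p\ge1$, set
$$\begin{aligned}
t_{p,0}&=s_p,\qquad t_{p,l}=b_{p,l}S_ls_p+(1-b_{p,l})t_{p,l-1}\quad(1\le l\le M),\\
w_p&=Q_{l_p}t_{p,l_p},\\
s_{p+1}&=P_W\big(a_p\zeta g(s_p)+c_ps_p+[(1-c_p)I-a_pG]w_p\big).
\end{aligned}\tag{12}$$

The last projection makes the algorithm well defined. It has no effect whenever (4) stays in $W$.

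Let $L$ be the set of values taken by $\{l_p\}$. The solution set of the problems that the algorithm uses is
$$\mathcal F_L=\bigcap_{i\le\max L}\operatorname{Fix}S_i\ \cap\ \bigcap_{l\in L}\operatorname{VI}(F_l,W).\tag{13}$$
It equals $\mathcal F$ when $L=\{1,\dots,M\}$.

**Theorem 5.** *In Algorithm 4, suppose that $\mathcal F_L\ne\emptyset$ and $\zeta\tau<\bar\zeta$. Assume that, for some integer $N\ge1$:*

*(i) every element of $L$ occurs among any $N$ consecutive terms of $\{l_p\}$;*

*(ii) $\sum_pa_p=\infty$ and $\displaystyle\delta_p:=\max_{0\le j<N}\frac{a_p}{1-c_{p-j}}\to0$;*

*(iii) $0<\liminf_pb_{p,l}\le\limsup_pb_{p,l}<1$ for each $l$.*

*Then $\{s_p\}$ converges strongly to the unique $t$ satisfying $t=P_{\mathcal F_L}(\zeta g+I-G)t$. Equivalently, $t\in\mathcal F_L$ and*
$$\langle(\zeta g-G)t,q-t\rangle\le0,\qquad\forall q\in\mathcal F_L.\tag{14}$$

*Proof.* The mapping $B=G-\zeta g$ is strongly monotone with constant $\mu=\bar\zeta-\zeta\tau$ and Lipschitz with constant $\Lambda=\|G\|+\zeta\tau$. Let
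$$\mathcal T=\{S_i:i\le\max L\}\cup\{Q_l:l\in L\}.$$
By Remark 2, this family is nonexpansive, its common fixed point set is $\mathcal F_L$, and (14) has a unique solution $t$. The two descriptions of $t$ agree by (7).

Write
$$z_p=t_{p,l_p},\qquad y_p=c_ps_p+(1-c_p)w_p,\qquad u_p=Gw_p-\zeta g(s_p),$$
so that $s_{p+1}=P_W(y_p-a_pu_p)$. Also put
$$d_p=\|s_p-t\|^2,\qquad \sigma_p=\max_{i\le l_p}\|s_p-S_is_p\|,\qquad r_p=\sigma_p+\|w_p-z_p\|+\|s_{p+1}-y_p\|.$$

We first follow the distance to $t$ through one iteration. By (iii), all $b_{p,l}$ lie in some interval $[\beta,1-\beta]$ with $\beta>0$. Write $l=l_p$. Then $z_p$ is a convex combination of $s_p,S_1s_p,\dots,S_ls_p$ with all weights at least $\beta^M$, and
$$\begin{aligned}
\|z_p-t\|^2&\le d_p-\beta^{2M}\sigma_p^2,\\
\|w_p-t\|^2&\le\|z_p-t\|^2-\Big(1-\frac{\theta_l}{2\varepsilon_l}\Big)\|w_p-z_p\|^2,\\
\|y_p-t\|^2&\le c_pd_p+(1-c_p)\|w_p-t\|^2,\\
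d_{p+1}&\le\|y_p-t\|^2-\|s_{p+1}-y_p\|^2-2a_p\langle u_p,s_{p+1}-t\rangle.
\end{aligned}\tag{15}$$
The first and third lines follow from (9), using $\|S_is_p-t\|\le\|s_p-t\|$ in the first. The fourth line is (8). The second also follows from (8): since $\langle F_lt,w_p-t\rangle\ge0$, with $h=F_lz_p-F_lt$ we have
$$\langle F_lz_p,w_p-t\rangle\ge\varepsilon_l\|h\|^2+\langle h,w_p-z_p\rangle\ge-\frac{\|w_p-z_p\|^2}{4\varepsilon_l}.$$

Let $3\kappa>0$ be the least of $\beta^{2M}$ and the numbers $1-\theta_l/(2\varepsilon_l)$, $1\le l\le M$. Put $e_p=\kappa(1-c_p)r_p^2$. Combining the lines of (15) gives
$$d_{p+1}\le d_p-e_p-2a_p\langle u_p,s_{p+1}-t\rangle.\tag{16}$$

Next we bound the two penalty terms in (10), using only the triangle inequality. We have $\|z_p-s_p\|\le\sigma_p$, and $y_p$ lies on the segment from $s_p$ to $w_p$. Hence $s_{p+1}$ is within distance $r_p$ of both $s_p$ and $w_p$. In particular,
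$$\|u_p-Bs_{p+1}\|\le\Lambda r_p.\tag{17}$$
Moreover, $\|s_p-S_is_p\|\le r_p$ for $i\le l_p$, and
$$\|s_p-Q_{l_p}s_p\|\le\|s_p-w_p\|+\|z_p-s_p\|\le2r_p.$$
Let $p\ge N$ and $T\in\mathcal T$. By (i), there is $k$ with $p-N<k\le p$ and $\|s_k-Ts_k\|\le2r_k$. Therefore
$$\|s_{p+1}-Ts_{p+1}\|\le2r_k+2\|s_{p+1}-s_k\|\le4\sum_{j=0}^{N-1}r_{p-j}.\tag{18}$$
Put $E_p=\frac1N\sum_{j=0}^{N-1}e_{p-j}$ and $C=N(16N+\Lambda^2)/\kappa$. From (17), (18) and the Cauchy–Schwarz inequality,
$$a_p\big(R(s_{p+1})^2+\|u_p-Bs_{p+1}\|^2\big)\le C\delta_pE_p.\tag{19}$$

Now fix $\eta>0$ and apply Lemma 3 with $x=s_{p+1}$ and $u=u_p$. By (16) and (19),
$$(1+\mu a_p)(d_{p+1}-\eta)\le d_p-\eta-e_p+KC\delta_pE_p.\tag{20}$$
To replace $e_p$ here by its average $E_p$, set
$$D_p=d_p+\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)e_{p-j}.\tag{21}$$
(For $N=1$, we simply have $D_p=d_p$ and $E_p=e_p$.) Then
$$D_{p+1}-d_{p+1}=D_p-d_p+e_p-E_p\qquad\text{and}\qquad D_{p+1}-d_{p+1}\le NE_p.$$
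Since $a_p\le\delta_p\to0$, inequality (20) yields, for all $p$ from some $p_0$ on,
$$(1+\mu a_p)(D_{p+1}-\eta)\le D_p-\eta-\big(1-(KC+\mu N)\delta_p\big)E_p\le D_p-\eta.\tag{22}$$
Consequently,
$$d_{p+1}\le D_{p+1}\le\eta+(D_{p_0}-\eta)\prod_{k=p_0}^p(1+\mu a_k)^{-1}.$$
The product tends to zero because $\sum a_k=\infty$. Thus $\limsup d_p\le\eta$ for every $\eta>0$, and $s_p\to t$. $\square$

**Corollary 6 (the theorem of Husain and Singh).** *Take the data of Algorithm 4, with $\mathcal F\ne\emptyset$ and $\zeta\tau<\bar\zeta$. Assume (iii), $a_p\to0$, $\sum a_p=\infty$, and $\limsup c_p<1$. Let $\{s_p\}\subset W$ satisfy (4), either for every $l$ or with $l$ running cyclically through $1,\dots,M$. Then $\{s_p\}$ converges strongly to the point $t\in\mathcal F$ given by (6).*

*Proof.* In both cases (12) holds with a cyclic sequence $\{l_p\}$. Conditions (i) and (ii) hold with $N=M$, and $\mathcal F_L=\mathcal F$. $\square$

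**Remark 7.** Two other readings of (4) are also covered.

(a) If $l$ is fixed, Theorem 5 applies with $N=1$ and $L=\{l\}$. In particular, $\mathcal F_L=\mathcal F$ when $l=M$ and $F_1=\dots=F_M$.

(b) Suppose that $w_p=\sum_l\lambda_lQ_lt_{p,l}$, with fixed positive weights of sum $1$. Assume $\mathcal F\ne\emptyset$, $\zeta\tau<\bar\zeta$, and conditions (ii) and (iii) with $N=1$. Then $s_p$ again converges to the point (6). To see this, apply the first two lines of (15) to each $l$ and average. Put
$$r_p=\max_l\Big(\max_{i\le l}\|s_p-S_is_p\|+\|Q_lt_{p,l}-t_{p,l}\|\Big)+\|s_{p+1}-y_p\|.$$
Then (16)–(22) hold with $N=1$, $L=\{1,\dots,M\}$, and $\kappa\min_l\lambda_l$ in place of $\kappa$.

## 4. Numerical Examples

The following examples show why the three requirements were made explicit. In each of them,
$$W=H,\quad G=S_l=I,\quad\bar\zeta=\theta_l=\varepsilon_l=1,\quad b_{p,l}=\tfrac12,\quad a_p=\tfrac1{4p}.$$
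All parameter sequences have bounded variation, as required in [1].

**Example 8 (the choice of $l$).** Let $H=\mathbb R^2$, $M=2$, $F_1x=(x_1,0)$ and $F_2x=(0,x_2)$. Then $\mathcal F=\{0\}$. Take $g\equiv(1,1)$, $\zeta=1$, $c_p=\frac12$ and $s_1=(1,1)$. One step changes coordinate $l_p$ by $x\mapsto x/2+a_p$, and the other coordinate by $x\mapsto x+a_p(1-x)$.

If $l_p$ is constant, one coordinate remains equal to $1$, so $s_p$ does not approach $\mathcal F$. If $l_p=1,2,1,2,\dots$, then
$$s_3\approx(0.781,0.625),\qquad s_5\approx(0.507,0.391),\qquad s_7\approx(0.332,0.252),$$
and $s_p\to0$ by Corollary 6.

**Example 9 (the weights $c_p$).** Let $H=\mathbb R$, $M=1$ and $F_1=I$, so that $\mathcal F=\{0\}$. Take $g\equiv1$, $\zeta=1$ and $c_p=1-2a_p$. Then
$$s_{p+1}=a_p+(1-2a_p)s_p.$$
Starting at $s_1=\frac12$, the sequence is constant. Here $\delta_p=\frac12$, so the condition $\delta_p\to0$ cannot be replaced by boundedness of $\delta_p$, even when $a_p\to0$.

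**Example 10 (the endpoint $\zeta\tau=\bar\zeta$).** Let $H=\mathbb R$, $M=1$, $F_1=0$, $g(x)=(x+1)/2$, $\zeta=2$ and $c_p=\frac12$. Then $\mathcal F=\mathbb R$, but $s_{p+1}=s_p+a_p\to\infty$.

## 5. Application

We finish with the two kinds of application considered in [1, Section 5].

**Theorem 11.** *Under the hypotheses of Theorem 5, let $W=H$ and $L=\{1,\dots,M\}$. Then (12) involves no projections, and $\{s_p\}$ converges strongly to the unique point of $\operatorname{VI}(G-\zeta g,Z)$, where $Z=\bigcap_l(\operatorname{Fix}S_l\cap F_l^{-1}(0))$.*

*Proof.* We have $P_H=I$ and $\operatorname{VI}(F_l,H)=F_l^{-1}(0)$. $\square$

For $0\le k<1$, a mapping $U:W\to H$ is *$k$-strictly pseudocontractive* if
$$\|Ux-Uy\|^2\le\|x-y\|^2+k\|(I-U)x-(I-U)y\|^2,\qquad\forall x,y\in W.\tag{23}$$

**Theorem 12.** *Let $S_l,g,G,\zeta$ and the parameter sequences be as in Algorithm 4, with $\zeta\tau<\bar\zeta$. Assume conditions (ii) and (iii) of Theorem 5 with $N=1$. Let $U_1,\dots,U_M:W\to H$ be $k$-strictly pseudocontractive, and suppose that*
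$$Z=\bigcap_l(\operatorname{Fix}S_l\cap\operatorname{Fix}U_l)\ne\emptyset.$$
*Fix $0<\theta<1-k$ and positive weights $\lambda_i$ with sum $1$. Define $\{s_p\}$ by (12) with*
$$w_p=P_W\Big((1-\theta)t_{p,M}+\theta\sum_i\lambda_iU_it_{p,M}\Big).$$
*Then $\{s_p\}$ converges strongly to the unique point of $\operatorname{VI}(G-\zeta g,Z)$.*

*Proof.* Put $A_i=I-U_i$, $F=\sum_i\lambda_iA_i$ and $\varepsilon=(1-k)/2$. Expanding (23) and using (9), we get
$$\langle Fx-Fy,x-y\rangle\ge\varepsilon\sum_i\lambda_i\|A_ix-A_iy\|^2\ge\varepsilon\|Fx-Fy\|^2.$$
Thus $F$ is $\varepsilon$-inverse strongly monotone. If $x\in\operatorname{VI}(F,W)$ and $y\in Z$, the left side is nonpositive, so $A_ix=0$ for every $i$. Conversely, $F$ vanishes at every common fixed point of the $U_i$. Hence $\operatorname{VI}(F,W)=\bigcap_i\operatorname{Fix}U_i$. Apply Theorem 5 with $F_l=F$, $\theta_l=\theta$ and $l_p\equiv M$. $\square$
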